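\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\id}{\mathds{1}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cx}{\le_{\rm cx}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{On the Optimal Radius for Generalization in Risk-Averse Wasserstein Distributionally Robust Optimization}
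\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Li and Mao proved that, under affine decision rules, a type-$p$ Wasserstein ball with radius of order roughly $N^{-1/(2p)}$ bounds the out-of-sample risk of any decision criterion, provided that the data have $s>2p$ moments. We determine the optimal radius for the class of all risk-averse criteria, which contains every criterion in their table of applications. Assuming only $s>\max\{p,2\}$ moments, its order is $N^{-1/2}$, $\sqrt{\log N/N}$ or $N^{-(1/p-1/s)}$, according to whether $1/p-1/s$ is greater than, equal to or less than $1/2$. This improves the earlier rate by a power of $N$ for every $p>1$, which no argument based on covering the true distribution can do. For the Euclidean transport cost, the upper and lower bounds match in the sample size and the confidence level, with constants independent of the dimension. The upper bound extends to every norm, with logarithmic dependence on the dimension for the $\infty$-norm. The proof replaces coverage by domination in convex order and uses a Rademacher bound for sparsely active hinge functions.

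\medskip
\noindent\textbf{Key-words}: distributionally robust optimization, Wasserstein metrics, finite-sample guarantees, convex order, regularization
\end{abstract}

\section{Introduction}
Many problems of classification, regression and risk minimization ask for a vector $\bb\in\mathcal D\subseteq\R^n$ that minimizes $\rho(Y\cdot\bb^\top\X)$, where $Y\in\{-1,1\}$ and $\X\in\R^n$ are random and $\rho$ is a measure of risk. Suppose that the distribution $F^*$ of $(Y,\X)$ is known only through the empirical distribution $\widehat F_N$ of $N$ independent samples. Wasserstein distributionally robust optimization (DRO) then minimizes the worst risk over a type-$p$ Wasserstein ball $\overline{\mathcal B}_p(\widehat F_N,\epsilon)$. One would like the smallest radius $\epsilon$ for which, with probability at least $1-\eta$,
\begin{align}\label{eq-gen}
\rho^{F^*}(Y\cdot\bb^\top\X)\le\sup_{F\in\overline{\mathcal B}_p(\widehat F_N,\epsilon)}\rho^F(Y\cdot\bb^\top\X),\qquad\forall\bb\in\mathcal D.
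\end{align}

Wu, Li and Mao \cite[Theorem 1]{WLM} established \eqref{eq-gen} for every $\rho$ when $\|\X\|$ has a finite moment of order $s>2p$. Up to logarithmic factors, their radius has order $(n/(\eta N))^{1/(2p)}$. They call the deterioration of this exponent the ``curse of the order $p$'', and their Theorem 2 removes it under an assumption that compares $L^1$ and $L^\infty$ perturbations of $\rho$. That assumption fails for least squares, higher-order hinge losses and higher-order partial moments. These are precisely the criteria for which one needs $p>1$.

In this paper, we find the optimal radius for all measures that are \emph{risk-averse}, in the sense that a mean-preserving spread never lowers the risk. Let $s>\max\{p,2\}$. For the Euclidean norm, a fixed moment bound and a fixed $\eta\le1/20$, the answer is
\begin{align*}
\epsilon\asymp
\begin{cases}
N^{-1/2},&1/p-1/s>1/2,\\
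\sqrt{\log N/N},&1/p-1/s=1/2,\\
N^{-(1/p-1/s)},&1/p-1/s<1/2,
\end{cases}
\end{align*}
uniformly in the dimension. Thus the curse disappears for each $p<2$ once enough moments exist. For $p\ge2$, the exponent tends to twice its previous value as $s$ grows. Some restriction on $\rho$ is unavoidable, since the exponent $1/(2p)$ is optimal for arbitrary measures (Section \ref{sec-gen}).

\subsection*{Related Work}
\emph{From the perspective of generalization bounds}.
The radius in \cite{WLM} comes from a concentration inequality of Montiel Olea, Rush, Velez and Wiesel \cite{ORVW} for the max-sliced Wasserstein distance. Bartl and Mendelson \cite{BM} obtain sharp bounds on this distance for isotropic distributions and $p=2$, and Han, Rush and Wiesel \cite{HRW} treat kernel Hilbert spaces. Boedihardjo \cite{B} proves dimension-free bounds in expectation, of order $N^{-1/2}$ for $p=1$ and of order $N^{-1/(2p)}$ for bounded data. So for $p=1$ the order displayed above is already known, while for $p>1$ this route stops at $N^{-1/(2p)}$ unless the distribution is more regular. For expected losses, radii of order $N^{-1/2}$ are available under transportation inequalities \cite{G}, and under compactness and regularity conditions \cite{AIM}. Zhang, Mao and Wang \cite{ZMW} reach this order, up to a logarithm, for the check loss of quantile regression. The optimistic rates for bounded smooth losses \cite{SST} and for Gaussian data \cite{ZDKS} are close in form to the case $p=2$ of \eqref{eq-root} below.

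\emph{From the perspective of convex order}.
The distance from a distribution to the set of those dominating another in convex order is a weak transport cost in the sense of Gozlan, Roberto, Samson and Tetali \cite{GRST}. Alfonsi, Corbetta and Jourdain \cite{ACJ} compute the projection on the line from an envelope of integrated quantile functions, and our Proposition \ref{prop-dom} uses that idea. Statistical uses of these projections appear in \cite{KKRW}.

\emph{From the perspective of empirical processes}.
Li, Sha, Jiang, Gao and Han \cite{LSJGH} give dimension-free Rademacher bounds for sparsely activated networks, with a factor $\log^{3/2}(2m)$ for $m$ sample points. A logarithm of the sample size would spoil our sharp rates. In the Euclidean case, Proposition \ref{prop-sparse} involves only the logarithm of the fraction of active points. Its proof uses the mutual information bound of Russo and Zou \cite{RZ}, chained as in \cite{AAV,ZTL}. The allocation of noise in it is modelled on reverse water-filling \cite{CT}, and for the $\infty$-norm we use Maurey's sampling method \cite{P}.

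\subsection*{Recap of Contributions}
\begin{enumerate}
\item We prove \eqref{eq-gen} simultaneously for all risk-averse measures and all decisions. For $p>1$, the radius is polynomially smaller and the moment condition is weaker than in \cite{WLM} (Theorem \ref{th-upper}).
\item We show that each term of the Euclidean radius is necessary, including the logarithm at the critical exponent (Theorem \ref{th-lower}).
\item We deduce smaller valid penalty levels for regularized empirical risk minimization (Section \ref{sec-reg}).
\end{enumerate}

\section{Wasserstein DRO Model with Risk-Averse Measures}
We adopt the model of \cite{WLM}. Fix a norm $\|\cdot\|$ on $\R^n$ with dual norm $\|\cdot\|_*$. Moving $(y,\x)$ to $(y',\x')$ costs $\|\x-\x'\|$ if $y=y'$, and is forbidden otherwise. The set $\overline{\mathcal B}_p(\widehat F_N,\epsilon)$ is the closed type-$p$ Wasserstein ball for this cost. We write $\M_p$ for the distributions on $\R$ with a finite $p$th moment and $W_p$ for their Wasserstein distance, and define $q$ by $1/p+1/q=1$. A \emph{measure} is a map $\rho:\M_p\to[-\infty,\infty]$, and $\rho(Z)$ is its value at the distribution of $Z$.

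Let $F^*_{\bb}$ and $\widehat F_{\bb}$ be the distributions of $Y\cdot\bb^\top\X$ under $F^*$ and $\widehat F_N$. The projection result \cite[Proposition 1]{WLM} gives, for every $p\in[1,\infty]$,
\begin{align}\label{eq-proj}
\sup_{F\in\overline{\mathcal B}_p(\widehat F_N,\epsilon)}\rho^F(Y\cdot\bb^\top\X)
=\sup\big\{\rho(H):W_p(H,\widehat F_{\bb})\le\epsilon\|\bb\|_*\big\}.
\end{align}

The convex order $F\cx H$ means that $\int\phi\,{\rm d}F\le\int\phi\,{\rm d}H$ for all convex $\phi:\R\to\R$. The following notion goes back to Rothschild and Stiglitz \cite{RS}.

\begin{definition}
A measure $\rho$ is \emph{risk-averse} if $F\cx H$ implies $\rho(F)\le\rho(H)$.
\end{definition}

No monotonicity, convexity or continuity of $\rho$ is required.

\begin{example}[Risk-averse measures]
For convex $\ell$, the measure $\E[\ell(Z)]$ is risk-averse. Sums, mixtures, infima, suprema and increasing transformations preserve the property. Hence it holds for
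\[
{\rm CVaR}_\alpha(\ell(Z))=\inf_{t}\Big\{t+\frac{\E[(\ell(Z)-t)_+]}{1-\alpha}\Big\},
\]
for mixtures of these over $\alpha$, for the variance, for ${\rm CVaR}_\alpha(Z)-\E[Z]$, and for the higher moment risk measures $\inf_t\{t+k(\E[(Z-t)_+^p])^{1/p}\}$, $k\ge1$. This covers all nine entries of \cite[Table 1]{WLM}.
\end{example}

For comparison, Theorem 2 of \cite{WLM} requires a constant $\lambda$ with $\sup_{|V|\le\lambda\epsilon}\rho(Z+V)\ge\sup_{\E|V|\le\epsilon}\rho(Z+V)$ for all $Z$ and $\epsilon$. For an expected convex loss of superlinear growth and $Z=0$, only the right side is infinite. For the hinge loss $\E[(1-Z)_+]$ and $Z=1+\lambda\epsilon$, only the right side is positive.

The norm will enter our bounds through a single parameter.

\begin{definition}\label{def-chi}
A number $\chi\ge1$ is \emph{admissible} if one of the following holds.
\begin{itemize}
\item[(a)] Some inner-product norm $|\cdot|$ satisfies $\|\x\|\le|\x|\le\sqrt\chi\,\|\x\|$ for all $\x\in\R^n$.
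\item[(b)] $\|\cdot\|$ is the $\infty$-norm and $\chi=\log(en)\log^2(eN)$.
\end{itemize}
\end{definition}

Thus $\chi=1$ is admissible for the Euclidean norm. By John's theorem, $\chi=n$ is admissible for every norm.

\section{Generalization Bounds}\label{sec-gen}
If $\rho$ is the indicator of the single distribution $F^*_{\bb}$, then \eqref{eq-gen} and \eqref{eq-proj} force $W_p(F^*_{\bb},\widehat F_{\bb})\le\epsilon\|\bb\|_*$. For a fair two-point distribution, this distance has order $N^{-1/(2p)}$ (see, e.g., \cite{B}). The exponent of \cite{WLM} therefore cannot be improved for arbitrary measures.

For a risk-averse measure, the ball need not contain $F^*_{\bb}$. It is enough that it contains a spread of $F^*_{\bb}$. Our first result bounds the distance to such a spread. Let $P$ and $P_N$ be the distributions of $\Z=Y\X$ under $F^*$ and $\widehat F_N$, and write $Pf=\int f\,{\rm d}P$. For $j\ge1$, define
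\begin{align*}
\mathcal F_j&=\big\{\z\mapsto(\bb^\top\z-a)_+:\ \|\bb\|_*\le1,\ a\in\R,\ P(\bb^\top\Z>a)\le2^{-j}\big\},\\
\Delta_j&=\sup_{f\in\mathcal F_j}(P-P_N)f,\qquad \mu_N=\big\|\E^{P}[\Z]-\E^{P_N}[\Z]\big\|.
\end{align*}
Since $0\in\mathcal F_j$, we have $\Delta_j\ge0$.

\begin{proposition}\label{prop-dom}
Let $p\in[1,\infty)$ and $\E^{F^*}[\|\X\|]<\infty$. Suppose that
\[
R_N:=\mu_N+\Big(\sum_{j\ge1}(2^{j/q}\Delta_j)^p\Big)^{1/p}<\infty.
\]
Then for every $\bb\in\R^n$ there is $H\in\M_p$ with $F^*_{\bb}\cx H$ and $W_p(H,\widehat F_{\bb})\le C_pR_N\|\bb\|_*$, where $C_p$ depends only on $p$.
\end{proposition}

The weights $2^{j/q}$ grow when $p>1$, so we must use the fact that the functions in $\mathcal F_j$ are rarely positive. The usual contraction inequality does not detect this. The next result does.

\begin{proposition}\label{prop-sparse}
Let $\chi$ be admissible, $m\le N$ and $r>0$, and fix $\x_1,\dots,\x_m\in\R^n$ with $\|\x_i\|\le r$. Let $\bs$ be uniform on $\{-1,1\}^m$. Let $(\bb,a)$ be random, depending on $\bs$ in any way, with $\|\bb\|_*\le1$ and $a\ge-r$. Put $k=\E[\#\{i:\bb^\top\x_i>a\}]$. Then, for a universal constant $C$,
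\[
\E\Big[\sum_{i=1}^m\sigma_i(\bb^\top\x_i-a)_+\Big]\le Cr\sqrt{\chi k}\,\log^{3/2}(em/k),
\]
where the right side is read as $0$ if $k=0$.
\end{proposition}

To state the main results, let $1\le p<\infty$ and $\max\{p,2\}<s<\infty$. Set $\kappa=1/p-1/s$, $\gamma=\min\{\kappa,1/2\}$, and
\begin{align}\label{eq-psi}
\psi_{p,N}(\eta,\chi)=\left(\frac{\chi+\log(2/\eta)}{N}\right)^{\gamma}
+\id_{\{\kappa=1/2\}}\sqrt{\frac{\chi\log(e+N/\chi)}{N}}
+\frac{1}{\eta^{1/s}N^{1-1/s}}.
\end{align}

\begin{theorem}\label{th-upper}
There is a constant $C$, depending only on $p$ and $s$, with the following property. Let $N\ge1$, $\eta\in(0,1)$ and $\Gamma>0$, let $\chi$ be admissible, and suppose that $\E^{F^*}[\|\X\|^s]\le\Gamma$. Put
\[
\epsilon_{p,N}(\eta)=C\,\Gamma^{1/s}\psi_{p,N}(\eta,\chi).
\]
Then, on an event of probability at least $1-\eta$,
\[
\rho^{F^*}(Y\cdot\bb^\top\X)\le\sup_{F\in\overline{\mathcal B}_p(\widehat F_N,\epsilon_{p,N}(\eta))}\rho^F(Y\cdot\bb^\top\X)
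\]
holds for all $\bb\in\R^n$ and all risk-averse $\rho$.
\end{theorem}

If $p>1$ and $s>2p$, as in \cite{WLM}, then $\gamma>1/(2p)$. For instance, the rate improves from $N^{-1/3}$ to $N^{-1/2}$ when $p=3/2$ and $s>6$, and from $N^{-1/4}$ to $N^{-1/2+1/s}$ when $p=2$. For the Euclidean norm, the dimension enters only through $\Gamma$. Moreover, a power of $1/\eta$ appears only in the last term of \eqref{eq-psi}, which is of lower order in $N$.

The next theorem gives the matching lower bound. It applies even if the measure and the decision are fixed before the data are drawn.

\begin{theorem}\label{th-lower}
There is a constant $c>0$, depending only on $p$ and $s$, with the following property. Fix any norm on $\R^n$, a set $\mathcal D$ containing a nonzero vector, $N\ge1$, $\eta\in(0,1/20]$ and $\Gamma>0$. Let $\epsilon\ge0$ be such that, for each $F^*$ with $\E^{F^*}[\|\X\|^s]\le\Gamma$ and each risk-averse $\rho$, the bound \eqref{eq-gen} holds with probability at least $1-\eta$. Then
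\[
\epsilon\ge c\,\Gamma^{1/s}\psi_{p,N}(\eta,1).
\]
\end{theorem}

The first and last terms are already forced by the two measures $\E[Z]$ and $\E[Z_+^p]$. For the critical logarithm, our proof uses a measure tailored to $F^*$.

\section{A Regularization Perspective}\label{sec-reg}
For Lipschitz measures, Theorem \ref{th-upper} gives a penalty level at which the regularized empirical risk bounds the true risk.

\begin{corollary}\label{cor-reg}
On the event of Theorem \ref{th-upper}, the following holds for every risk-averse $\rho:\M_p\to\R$ that is $M$-Lipschitz with respect to $W_p$.
\begin{itemize}
\item[(i)] For all $\bb\in\R^n$,
\[
\rho^{F^*}(Y\cdot\bb^\top\X)\le\rho^{\widehat F_N}(Y\cdot\bb^\top\X)+M\epsilon_{p,N}(\eta)\|\bb\|_*.
\]
\item[(ii)] If also $\rho(Z+a)=\rho(Z)+a$ for all $Z$ and $a\in\R$, then \eqref{eq-gen} holds with radius $M\epsilon_{p,N}(\eta)$ for the ball of every type $p'\in[p,\infty]$.
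\end{itemize}
\end{corollary}

\begin{example}[Classification and regression]
Let $\ell:\R\to\R_+$ be convex and Lipschitz. Applying (i) to $\rho(Z)=(\E[\ell^p(Z)])^{1/p}$ gives
\begin{align}\label{eq-root}
\big(\E^{F^*}[\ell^p(Y\cdot\bb^\top\X)]\big)^{1/p}\le\big(\E^{\widehat F_N}[\ell^p(Y\cdot\bb^\top\X)]\big)^{1/p}+{\rm Lip}(\ell)\,\epsilon_{p,N}(\eta)\|\bb\|_*.
\end{align}
This covers the regularized models of \cite[Theorem 4]{WLM}. The square-root LASSO corresponds to $Y=1$, $\bb=(1,-\bb_r)$, $\ell=|\cdot|$, $p=2$ and the $\infty$-norm. For fixed $\Gamma$ and $\eta$ and any $s>2$, a penalty level of order $(\log(en)\log^2(eN)/N)^{1/2-1/s}$ suffices. The level in \cite{ORVW} has order $(n/N)^{1/4}$ up to a logarithm, and requires $s>4$.
\end{example}

\begin{example}[Risk minimization]
The higher moment risk measure $\inf_t\{t+k(\E[(Z-t)_+^p])^{1/p}\}$ satisfies (ii) with $M=k$. If $1/p-1/s>1/2$, a radius of order $N^{-1/2}$ is therefore valid for all types $p'\ge p$, including $p'=\infty$.
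\end{example}

\section{Conclusion}
For risk-averse criteria, generalization only requires the projected Wasserstein ball to contain a spread of the true distribution. This costs polynomially less than coverage when $p>1$, and Theorems \ref{th-upper} and \ref{th-lower} determine the cost up to constants for the Euclidean norm. We have not made these constants explicit, and we do not claim that the dependence on $\chi$ is optimal for other norms.

\appendix
\section{Proofs of Section \ref{sec-gen}}
Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $p$ and $s$, and are universal in the proof of Proposition \ref{prop-sparse}. Every function class we use is indexed by a subset of a Euclidean space, and $(P-P_N)f$ is continuous in the index. Each supremum can thus be restricted to a fixed countable subclass.

We start with a discrete Hardy inequality.

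\begin{lemma}\label{lm-hardy}
Let $r\in[1,\infty)$. For $j\ge0$, let $c_j\ge0$ and let $A_j$ be an event of probability at most $2^{-j}$. Then
\[
\Big\|\sum_jc_j\id_{A_j}\Big\|_{L^r}\le\frac1{1-2^{-1/r}}\Big(\sum_j2^{-j}c_j^r\Big)^{1/r}.
\]
\end{lemma}

\begin{proof}
Almost surely, only finitely many $A_j$ occur. Splitting according to the last one, we bound the $r$th power of the left side by
\[
\sum_m2^{-m}\Big(\sum_{j\le m}c_j\Big)^r=\sum_m\Big(\sum_{j\le m}2^{-(m-j)/r}\,2^{-j/r}c_j\Big)^r.
\]
Young's convolution inequality gives the result.
\end{proof}

For $F\in\M_1$, let $Q_F(t)=\inf\{a:F((a,\infty))\le t\}$ and $T_F(t)=\int_0^tQ_F$. The function $Q_F$ is nonincreasing and right-continuous on $(0,1)$. We use three standard facts. First, $W_p(F,H)=\|Q_F-Q_H\|_{L^p(0,1)}$. Second, $F\cx H$ if and only if $T_F\le T_H$ on $[0,1]$ with equality at $1$ \cite[Theorem 3.A.5]{SS}. Third, for $t\in(0,1)$,
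\begin{align}\label{eq-RU}
T_F(t)=\min_{a\in\R}\Big\{ta+\int(z-a)_+\,{\rm d}F(z)\Big\},
\end{align}
and the minimum is attained at $a=Q_F(t)$ \cite{RU}.

\subsection{Proof of Proposition \ref{prop-dom}}
By scaling, assume $\|\bb\|_*=1$, and write $v(\z)=\bb^\top\z$. Put $\Delta_0=\Delta_1+\mu_N$. If $P(v>a)>1/2$, then $(a-v)_+\in\mathcal F_1$ and $(v-a)_+=(v-a)+(a-v)_+$. Consequently, for all $j\ge0$,
\begin{align}\label{eq-hinge}
P(v>a)\le2^{-j}\quad\Longrightarrow\quad(P-P_N)(v-a)_+\le\Delta_j.
\end{align}
Let $F=F^*_{\bb}$, $G=\widehat F_{\bb}$ and $D=T_F-T_G$, and define
\[
\Phi(t)=\sum_{j\ge0}\Delta_j\min\{2^{j+1}t,1\},\qquad t\in[0,1].
\]
Finiteness of $R_N$ implies $\sum_j\Delta_j<\infty$. So $\Phi$ is continuous, concave and nondecreasing, with $\Phi(0)=0$. Primes will denote right derivatives.

We claim that $D\le\Phi$. Otherwise $D-\Phi$ has a positive maximum at some $t$. This point lies in $(0,1)$, because $D(0)=0$ and $D(1)\le\mu_N\le\Phi(1)$. Hence $Q_F(t)-Q_G(t)=D'(t)\le\Phi'(t)$. Choose $j\ge0$ with $2^{-j-1}<t\le2^{-j}$, and let $a=\max\{Q_F(t),Q_G(t)\}$. Then $P(v>a)\le2^{-j}$ and $0\le a-Q_G(t)\le\Phi'(t)$. By \eqref{eq-RU} and \eqref{eq-hinge},
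\begin{align*}
D(t)&\le ta+P(v-a)_+-tQ_G(t)-P_N(v-Q_G(t))_+\\
&\le t\Phi'(t)+(P-P_N)(v-a)_+\le t\Phi'(t)+\Delta_j\le\Phi(t).
\end{align*}
The last step uses $\Phi(t)-t\Phi'(t)=\sum_{i:\,2^{-i-1}\le t}\Delta_i$. This contradiction proves the claim.

Replacing $\bb$ by $-\bb$ turns $D(t)$ into $D(1-t)-D(1)$ and leaves $\Phi$ unchanged. Therefore
\[
D(t)\le\Psi(t):=\min\{\Phi(t),\,D(1)+\Phi(1-t)\}.
\]
The function $\Psi$ is continuous and concave. It satisfies $\Psi(0)\le0=D(0)$ and $\Psi(1)\le D(1)$, so it agrees with $D$ at both endpoints. Let $H$ be the distribution of the nonincreasing function $Q_G+\Psi'$ under Lebesgue measure on $(0,1)$. Then $T_H=T_G+\Psi\ge T_F$ with equality at $1$, that is, $F\cx H$.

Finally, $|\Psi'(t)|\le\Phi'(t)+\Phi'(1-t)$ almost everywhere, and $\Phi'=\sum_j2^{j+1}\Delta_j\id_{(0,2^{-j-1})}$ on $(0,1)$. Lemma \ref{lm-hardy} yields
\[
W_p(H,G)\le2\|\Phi'\|_{L^p}\le\frac{4}{1-2^{-1/p}}\Big(\sum_{j\ge0}(2^{j/q}\Delta_j)^p\Big)^{1/p}\le C_pR_N.
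\]
This completes the proof.\qed

\subsection{Proof of Proposition \ref{prop-sparse}}
Assume $k>0$. Replacing $a$ by $\min\{a,r\}$ changes none of the hinge values, so assume $|a|\le r$. In this proof, $|\cdot|$ is the standard Euclidean norm.

In case (a) of Definition \ref{def-chi}, a linear change of coordinates, with the dual change for $\bb$, gives $|\x_i|\le r\sqrt\chi$ and $|\bb|\le1$. Replace $\x_i$ by $(\x_i/r,1)/\sqrt{2\chi}$ and put $\mathbf b=(\bb,-a/r)/\sqrt2$. Then $|\x_i|\le1$ and $|\mathbf b|\le1$. In case (b), replace $\x_i$ by $(\x_i/r,1)$ and put $\mathbf b=(\bb,-a/r)/2$. Then $\|\x_i\|_\infty\le1$ and $\|\mathbf b\|_1\le1$. In both cases, set
\[
v_i=\mathbf b^\top\x_i,\quad\mathbf f=((v_i)_+)_{i\le m},\quad t=k/m,\quad\theta=\log(e/t),\quad\omega_i=\p(v_i>0)+t.
\]
Note that $\sum_i\omega_i=2k$. It suffices to bound $\E[\bs^\top\mathbf f]$ by $C\theta^{3/2}\sqrt k$ in case (a), and by $C\sqrt{\theta\chi k}$ in case (b). We do so by revealing $\mathbf b$ gradually through noisy observations, enlarging the probability space as needed.

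\medskip\noindent\textbf{Step 1: Three general estimates.}
For a $\sigma$-field $\G$ generated by finitely many random vectors, let $I(\G)$ be their mutual information with $\bs$, and let $V(\G)=\E|\mathbf f-\E[\mathbf f|\G]|^2$.

For a distribution $\pi$ on $\{-1,1\}^m$, the variational formula for relative entropy gives $\mathbf u^\top\E^\pi[\bs]\le{\rm KL}(\pi\,\|\,{\rm uniform})+|\mathbf u|^2/2$. Take $\mathbf u=\E^\pi[\bs]$, with $\pi$ the conditional distribution of $\bs$ given $\G$. This shows that $\E|\E[\bs|\G]|^2\le2I(\G)$. For $\G\subseteq\G'$, conditioning on $\G'$ and applying the Cauchy--Schwarz inequality then gives
\begin{align}\label{eq-link}
\E\big[\bs^\top(\E[\mathbf f|\G']-\E[\mathbf f|\G])\big]\le\sqrt{2I(\G')V(\G)}.
\end{align}

Next, let $\mathbf b'$ be a conditionally independent copy of $\mathbf b$ given $\G$, and mark by a prime the quantities computed from it. We have $V(\G)=\frac12\E|\mathbf f-\mathbf f'|^2$ and $(f_i-f_i')^2\le(v_i-v_i')^2(\id_{\{v_i>0\}}+\id_{\{v_i'>0\}})$. By exchangeability,
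\begin{align}\label{eq-replica}
V(\G)\le\sum_i\E\big[(v_i-v_i')^2\id_{\{v_i>0\}}\big].
\end{align}

Lastly, let $\xi$ be any random variable with $\p(|\xi|>\tau y)\le2e^{-y^2/2}$ for all $y>0$. Whatever its dependence on $v_i$,
\begin{align}\label{eq-subg}
\E[\xi^2\id_{\{v_i>0\}}]\le\tau^2\Big(2\log(1/t)\,\p(v_i>0)+\int_{2\log(1/t)}^\infty2e^{-y/2}\,{\rm d}y\Big)\le4\theta\omega_i\tau^2.
\end{align}

\medskip\noindent\textbf{Step 2: Case (a).}
After projecting $\mathbf b$, we may work in the span of the $\x_i$. There $A=\sum_i\omega_i\x_i\x_i^\top$ is positive definite, and we use an orthonormal basis that diagonalizes it. Put $\bm\zeta=A^{1/2}\mathbf b$, $\mathbf u_i=A^{-1/2}\x_i$ and $\nu_l=(\E[\zeta_l^2])^{1/2}$. Then
\begin{align}\label{eq-iso}
v_i=\bm\zeta^\top\mathbf u_i,\qquad\sum_i\omega_i\mathbf u_i\mathbf u_i^\top={\rm Id},\qquad\sum_l\nu_l\le\sqrt{{\rm tr}(A)\,\E|\mathbf b|^2}\le\sqrt{2k}.
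\end{align}
For $j\in\mathbb Z$, define
\[
y_{jl}=2^j\nu_l,\qquad S_j=\{l:y_{jl}\ge t\},\qquad\tau_{jl}^2=4^{-j}\min\{1,y_{jl}\},
\]
and let $\Pi_j$ be the projection onto the coordinates in $S_j$. The $j$th observation is $\mathbf O_j=\Pi_j\bm\zeta+\bm\xi_j$. Here $\xi_{jl}\sim\mathcal N(0,\tau_{jl}^2)$ for $l\in S_j$ and $\xi_{jl}=0$ otherwise, and all these variables are independent of each other and of $(\bs,\mathbf b)$. Let $\G_j$ be generated by $(\mathbf O_h)_{h\le j}$. It is trivial for all sufficiently negative $j$.

The information $I(\G_j)$ is at most the expected relative entropy of the conditional distribution of the observations given $(\bs,\mathbf b)$, with respect to any fixed distribution. Choosing the product of the distributions $\mathcal N(0,\nu_l^2+\tau_{hl}^2)$, we obtain
\[
2I(\G_j)\le\sum_{h\le j}\sum_{l\in S_h}\log\Big(1+\frac{\nu_l^2}{\tau_{hl}^2}\Big)=\sum_{h\le j}\sum_{l\in S_h}\log\big(1+\max\{y_{hl},y_{hl}^2\}\big).
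\]
For each $l$, the number $y_{jl}$ doubles with $j$, so it lies in $[t,1]$ for at most $C\theta$ values of $j$. With \eqref{eq-iso}, this gives
\begin{align}\label{eq-info}
\sum_j2^{-j}I(\G_j)\le\sum_l\nu_l\sum_{j:\,y_{jl}\ge t}\frac{\log(1+\max\{y_{jl},y_{jl}^2\})}{y_{jl}}\le C\theta\sqrt k.
\end{align}

Conditioning on $\mathbf O_j$ alone can only increase $V$. We may therefore bound $V(\G_j)$ by \eqref{eq-replica}, with a copy $\bm\zeta'$ drawn given $\mathbf O_j$. The pair $(\bm\zeta',\mathbf O_j)$ has the same distribution as $(\bm\zeta,\mathbf O_j)$. Hence $\bm\xi_j':=\mathbf O_j-\Pi_j\bm\zeta'$ has the same Gaussian distribution as $\bm\xi_j$, and
\[
v_i-v_i'=\mathbf u_i^\top\bm\xi_j'-\mathbf u_i^\top\bm\xi_j+\mathbf u_i^\top({\rm Id}-\Pi_j)(\bm\zeta-\bm\zeta').
\]
For the first two terms, use \eqref{eq-subg} with $\tau^2=\sum_{l\in S_j}\tau_{jl}^2u_{il}^2$, and then $\sum_i\omega_iu_{il}^2=1$. For the third, drop the indicator and use $\sum_i\mathbf u_i\mathbf u_i^\top\preceq t^{-1}{\rm Id}$, which holds because $\omega_i\ge t$. The result is
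\[
V(\G_j)\le24\,\theta\sum_{l\in S_j}\tau_{jl}^2+\frac{12}t\sum_{l\notin S_j}\nu_l^2.
\]
It follows that
\begin{align}\label{eq-var}
\sum_j2^jV(\G_j)\le24\sum_l\nu_l\Big(\theta\sum_{j:\,y_{jl}\ge t}\min\{1,y_{jl}^{-1}\}+\sum_{j:\,y_{jl}<t}\frac{y_{jl}}t\Big)\le C\theta^2\sqrt k.
\end{align}
In particular, $\E[\mathbf f|\G_j]\to\mathbf f$ in $L^2$ as $j\to\infty$. Since $\E[\bs]=0$, we can telescope and apply \eqref{eq-link}, the Cauchy--Schwarz inequality, \eqref{eq-info} and \eqref{eq-var} to get
\[
\E[\bs^\top\mathbf f]\le\sum_j\sqrt{2I(\G_j)V(\G_{j-1})}\le C\theta^{3/2}\sqrt k.
\]

\medskip\noindent\textbf{Step 3: Case (b).}
Given $(\bs,\mathbf b)$, draw independent vectors that equal ${\rm sign}(b_l)\mathbf e_l$ with probability $|b_l|$, and $\mathbf 0$ with the remaining probability. Here the $\mathbf e_l$ are the coordinate vectors of $\R^{n+1}$. For $j\ge0$, let $\G_j$ be generated by the first $2^j$ draws, and let $\widehat{\mathbf b}_j$ be their average. Then $I(\G_j)\le2^j\log(2n+3)$.

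By Hoeffding's inequality, $\x_i^\top(\mathbf b-\widehat{\mathbf b}_j)$ satisfies the hypothesis of \eqref{eq-subg} with $\tau^2=2^{-j}$. For a copy $\mathbf b'$ drawn given $\G_j$, the variable $\x_i^\top(\mathbf b'-\widehat{\mathbf b}_j)$ has the same distribution. Their difference is $v_i-v_i'$, so \eqref{eq-replica} gives $V(\G_j)\le32\,\theta k2^{-j}$. This also holds for the trivial $\sigma$-field $\G_{-1}$, since $\E|\mathbf f|^2\le k$. With $J=\lceil\log_2m\rceil$, we conclude that
\[
\E[\bs^\top\mathbf f]\le\sum_{j=0}^J\sqrt{2I(\G_j)V(\G_{j-1})}+\sqrt{mV(\G_J)}\le C\log(em)\sqrt{\theta k\log(en)}\le C\sqrt{\theta\chi k}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{th-upper}}
We need two known concentration inequalities.

\begin{lemma}[Theorem 2.3 of \cite{Bou}]\label{lm-bou}
Let $\mathcal H$ be a countable class of functions with $Pg=0$, $g\le b$ and $Pg^2\le\varsigma^2$ for all $g\in\mathcal H$, and let $S=\sup_{g\in\mathcal H}P_Ng$. For $x>0$, with probability at least $1-e^{-x}$,
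\[
S\le\E[S]+\sqrt{2x(\varsigma^2+2b\,\E[S])/N}+bx/(3N).
\]
\end{lemma}

Only an upper bound on $g$ is required. So if $S=\sup_h(P-P_N)h$ over a class of nonnegative functions with $Ph^2\le\varsigma^2$, we may take $g=Ph-h$ and $b=\varsigma$. This gives
\begin{align}\label{eq-bou}
\p\Big(S>2\E[S]+2\varsigma\big(\sqrt{x/N}+x/N\big)\Big)\le e^{-x}.
\end{align}

\begin{lemma}[Fuk--Nagaev inequality of \cite{EL}]\label{lm-FN}
Let $s>2$, and let $\bm\xi_1,\dots,\bm\xi_N$ be independent centered random vectors in a separable Banach space, with finite $s$th moments. Put $\mathbf S=\sum_i\bm\xi_i$ and $w=\sup_{\|\phi\|_*\le1}\sum_i\E[\phi(\bm\xi_i)^2]$. For $y>0$,
\[
\p\big(\|\mathbf S\|\ge2\E\|\mathbf S\|+y\big)\le e^{-y^2/(3w)}+C_sy^{-s}\sum_i\E\|\bm\xi_i\|^s,
\]
where $C_s$ depends only on $s$.
\end{lemma}

By scaling, assume $\Gamma=1$. By Proposition \ref{prop-dom}, \eqref{eq-proj} and the definition of risk aversion, it suffices to show that $R_N\le C\psi_{p,N}(\eta,\chi)$ with probability at least $1-\eta$.

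\medskip\noindent\textbf{Step 1: Bounding a single scale.}
Let $B(\z)=\|\z\|+2$, so that $\|B\|_{L^s(P)}\le3$. If $f=(\bb^\top\z-a)_+\in\mathcal F_j$, then $P(\bb^\top\Z\le a)\ge1/2$. Markov's inequality gives $a\ge-2$, and hence
\begin{align}\label{eq-env}
0\le f\le B\id_{\{f>0\}},\qquad P(f>0)\le2^{-j}.
\end{align}
Put $r_0=0$ and $r_l=\inf\{r:P(B>r)\le2^{-l}\}$ for $l\ge1$. For $l\ge1$ we have $r_l\ge2$, and the shell $E_l=\{r_{l-1}<B\le r_l\}$ has probability at most $2^{1-l}$. The shells cover $P$-almost every point, and
\[
\sum_l2^{-l}r_l^s\le2P(B^s)\le C.
\]

Let $\Z_i^+,\Z_i^-$, $i\le N$, be independent with distribution $P$, and let $\sigma_i$ be independent signs. Realize the sample as $\Z_i=\Z_i^{-\sigma_i}$. Then $\Z_i'=\Z_i^{\sigma_i}$ is an independent second sample. Let $\widehat f$ maximize $(P-P_N)f$ over a fixed finite subclass of $\mathcal F_j$, with ties broken by a fixed rule. The number $K=\#\{i:\widehat f(\Z_i')>0\}$ satisfies $\E[K]\le N2^{-j}$.

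The function $\widehat f$ may be positive at many points of the first sample, so we raise its threshold. Let $d\ge0$ be the smallest number such that $\widehat f$ exceeds $d$ at no more than $2K$ of the $2N$ points. If $d>0$, then $\widehat f\ge d$ at more than $2K$ points, and at least $K$ of them belong to the first sample. Whether or not $d>0$, we thus have
\[
\sum_i\min\{\widehat f(\Z_i'),d\}\le Kd\le\sum_i\min\{\widehat f(\Z_i),d\}.
\]
The function $g=(\widehat f-d)_+$ is again a hinge function with threshold at least $-2$, and it is positive at no more than $2K$ of the points. Since $\widehat f=g+\min\{\widehat f,d\}$,
\[
N\,\E[(P-P_N)\widehat f]=\E\sum_i\big(\widehat f(\Z_i')-\widehat f(\Z_i)\big)\le\E\sum_i\sigma_ig(\Z_i^+)+\E\sum_i(-\sigma_i)g(\Z_i^-).
\]

The two sums on the right are treated alike, so consider the first. Condition on all the $\Z_i^\pm$. Let $m_l$ be the number of points $\Z_i^+$ in $E_l$, and let $k_l$ be the conditional expected number of these at which $g>0$. With $\delta=1/(2s)$, Proposition \ref{prop-sparse} bounds their conditional contribution by $Cr_l\sqrt\chi\,k_l^{1/2-\delta}m_l^\delta$. This expression is concave in $(k_l,m_l)$. Moreover, $\E[m_l]\le2N2^{-l}$ and $\E[k_l]\le2N2^{-\max\{j,l\}}$. By Jensen's inequality, and then monotone convergence over the finite subclasses,
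\[
\E[\Delta_j]\le C\sqrt{\chi/N}\,\varsigma_j,\qquad\text{where}\quad\varsigma_j=\sum_{l\ge1}r_l\,2^{-(1/2-\delta)\max\{j,l\}-\delta l}.
\]
Splitting \eqref{eq-env} over the shells also gives $\|f\|_{L^2(P)}\le\sqrt2\,\varsigma_j$ for $f\in\mathcal F_j$. Integrating the tail bound \eqref{eq-bou}, we find that $(\E[\Delta_j^p])^{1/p}\le C\sqrt{\chi/N}\,\varsigma_j$.

Let $\alpha=\min\{1/(2s),\,1/2-1/s\}>0$. Considering $l\le j$ and $l>j$ separately shows that
\[
\varsigma_j\le2^{-j(1/2-1/s)}z_j,\qquad\text{where}\quad z_j=\sum_{l\ge1}2^{-\alpha|j-l|}\,2^{-l/s}r_l.
\]
Young's inequality gives $\sum_jz_j^s\le C$. Since $1/q-1/2+1/s=1/2-\kappa$, we arrive at
\begin{align}\label{eq-scale}
2^{j/q}(\E[\Delta_j^p])^{1/p}\le C\sqrt{\chi/N}\;2^{j(1/2-\kappa)}z_j.
\end{align}

\medskip\noindent\textbf{Step 2: Combining the scales.}
Put $L=\log(2/\eta)$, $u=(\chi+L)/N$ and $J=\max\{0,\lfloor\log_2(1/u)\rfloor\}$. By \eqref{eq-env} and H\"older's inequality, $\Delta_j\le\sup_{f\in\mathcal F_j}Pf\le3\cdot2^{-j(1-1/s)}$. So, for every sample,
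\begin{align}\label{eq-tail}
\Big(\sum_{j>J}(2^{j/q}\Delta_j)^p\Big)^{1/p}\le C2^{-(J+1)\kappa}\le C\min\{u,1\}^\kappa\le Cu^\gamma.
\end{align}
It remains to bound $\Lambda=(\sum_{j=1}^J(2^{j/q}\Delta_j)^p)^{1/p}$. We may assume $J\ge1$, so that $u\le1$ and $2^J\le1/u$. By \eqref{eq-scale},
\[
\E[\Lambda]\le C\sqrt{\chi/N}\times
\begin{cases}2^{J(1/2-\gamma)},&\kappa\ne1/2,\\ \sqrt J,&\kappa=1/2.\end{cases}
\]
The first case is a geometric sum. The second uses $(\sum_{j\le J}z_j^p)^{1/p}\le J^{\kappa}(\sum_jz_j^s)^{1/s}$.

By duality, $\Lambda=\sup_h(P-P_N)h$ over all $h=\sum_{j=1}^Jw_j2^{j/q}f_j$, where $f_j\in\mathcal F_j$, $w_j\ge0$ and $\|\mathbf w\|_q\le1$. Define $r$ by $1/r=1/2-1/s$. By \eqref{eq-env}, H\"older's inequality and Lemma \ref{lm-hardy},
\[
\|h\|_{L^2(P)}\le3\Big\|\sum_{j=1}^Jw_j2^{j/q}\id_{\{f_j>0\}}\Big\|_{L^r(P)}\le C\Big(\sum_{j=1}^J\big(w_j2^{j(1/2-\kappa)}\big)^r\Big)^{1/r}\le C2^{J(1/2-\gamma)}.
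\]
The last step uses $w_j\le1$ when $\kappa\ne1/2$, and $r=q$ when $\kappa=1/2$. Now apply \eqref{eq-bou} with $x=L$, noting that $2^{J(1/2-\gamma)}\sqrt u\le u^\gamma$ and $J\le\log_2(N/\chi)$. With probability at least $1-\eta/2$,
\begin{align}\label{eq-head}
\Lambda\le Cu^\gamma+C\id_{\{\kappa=1/2\}}\sqrt{\chi\log(e+N/\chi)/N}.
\end{align}

\medskip\noindent\textbf{Step 3: Bounding the error of the mean.}
We have $\E[\mu_N]\le C\sqrt{\chi/N}$. In case (a), this follows by computing the second moment in the norm $|\cdot|$. In case (b), symmetrization and the maximal inequality for $2n$ Rademacher sums give $\E[\mu_N]\le2\sqrt{2\log(2n)/N}$. Since also $\E[\mu_N]\le2$, we get $\E[\mu_N]\le Cu^\gamma$. By Lemma \ref{lm-FN}, with probability at least $1-\eta/2$,
\[
\mu_N\le C\big(u^\gamma+\sqrt{L/N}+\eta^{-1/s}N^{1/s-1}\big).
\]
If $L\le N$, then $\sqrt{L/N}\le u^\gamma$. Otherwise, $\sqrt{L/N}\le L/N\le s(2/\eta)^{1/s}/N$. In both cases $\mu_N\le C\psi_{p,N}(\eta,\chi)$. Together with \eqref{eq-tail} and \eqref{eq-head}, this completes the proof.\qed

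\subsection{Proof of Theorem \ref{th-lower}}
Take a nonzero $\bb\in\mathcal D$ and a vector $\mathbf e$ with $\|\mathbf e\|=1$ and $\bb^\top\mathbf e=\|\bb\|_*$. We use $Y=1$ and $\X=\Gamma^{1/s}\xi\mathbf e$, where $\E|\xi|^s\le1$. Rescaling the argument of a measure preserves risk aversion, so we may assume $\Gamma=\|\bb\|_*=1$. Let $F$ and $G$ be the true and empirical distributions of $\xi$, and let $P$ and $P_N$ now denote integration against them. By \eqref{eq-proj}, every event of probability greater than $\eta$ contains a sample for which
\begin{align}\label{eq-valid}
\rho(F)\le\sup\{\rho(H):W_p(H,G)\le\epsilon\}.
\end{align}
Put $L_0=\log(1/\eta)$, which is comparable to $\log(2/\eta)$.

\medskip\noindent\textbf{Step 1: The last term of \eqref{eq-psi}.}
Take $\rho(Z)=\E[Z]$, so that the right side of \eqref{eq-valid} is the sample mean plus $\epsilon$. Let $\xi=-\pi^{-1/s}$ with probability $\pi=2\eta/N$, and $\xi=0$ otherwise. A nonzero value is observed with probability at least $1-e^{-2\eta}>\eta$. Hence
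\[
\epsilon\ge\pi^{-1/s}(1/N-\pi)\ge c\,\eta^{-1/s}N^{1/s-1}.
\]

\medskip\noindent\textbf{Step 2: The first term of \eqref{eq-psi}.}
If $L_0>N$, Step 1 and $\eta^{-1/s}\ge L_0/s$ give $\epsilon\ge c(L_0/N)^\gamma$. Assume therefore that $L_0\le N$.

Take $\rho(Z)=\E[Z_+^p]$. Let $\xi=\pi^{-1/s}$ with probability $\pi=L_0/(4N)$, and $\xi=0$ otherwise. All observations vanish with probability $(1-\pi)^N\ge e^{-2\pi N}=\sqrt\eta>\eta$. In that case \eqref{eq-valid} reads $\pi^{1-p/s}\le\epsilon^p$, so $\epsilon\ge c(L_0/N)^\kappa$.

Next take $\rho(Z)=\E[Z]$ and a uniform sign $\xi$. Split the sample into $m=\max\{1,\lfloor L_0/3\rfloor\}$ blocks, each of size at least $N/(2m)$. By the Paley--Zygmund inequality and symmetry, a block of size $b$ has sum at most $-\sqrt b/2$ with probability at least $3/32$. This happens in all blocks with probability at least $(3/32)^m>\eta$, and the sample mean is then at most $-\sqrt{m/(8N)}$. So $\epsilon\ge c\sqrt{L_0/N}$. The two examples together give $\epsilon\ge c(L_0/N)^\gamma$.

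\medskip\noindent\textbf{Step 3: The critical term.}
Let $\kappa=1/2$, so that $1/q=1/2-1/s$. By Step 2, we may assume that $J=\lfloor\log_2N\rfloor$ exceeds a large constant. Put $a_0=0$ and $a_j=(2^j/J)^{1/s}$ for $1\le j\le J$. Let $\xi$ take values in $\{a_0,\dots,a_J\}$, in such a way that $A_j=\{\xi\ge a_j\}$ has probability $2^{-j}$. Then $\E[\xi^s]\le1$. Define
\[
f_j=(\xi-a_{j-1})_+,\qquad S_j=(P-P_N)f_j,\qquad U=\sum_{j=1}^J2^{j/q}(S_j)_+.
\]

The measure $\rho(H)=\id_{\{F\cx H\}}$ is risk-averse. For it, \eqref{eq-valid} provides an $H$ with $F\cx H$ and $W_p(H,G)\le\epsilon$. We have $T_F(2^{-j})=2^{-j}a_{j-1}+Pf_j$, while \eqref{eq-RU} gives $T_G(2^{-j})\le2^{-j}a_{j-1}+P_Nf_j$. Therefore
\[
S_j\le T_H(2^{-j})-T_G(2^{-j})\le\int_0^{2^{-j}}|Q_H-Q_G|.
\]
By H\"older's inequality and Lemma \ref{lm-hardy}, \eqref{eq-valid} thus implies
\begin{align}\label{eq-U}
U\le\epsilon\,\Big\|\sum_{j=1}^J2^{j/q}\id_{(0,2^{-j})}\Big\|_{L^q}\le C\epsilon J^{1/q}.
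\end{align}

We now bound $U$ from below. The number of observations in $A_j$ is binomial with variance $w=N2^{-j}(1-2^{-j})\ge1/2$. Its fourth central moment is at most $3w^2+w\le5w^2$. By H\"older's inequality, its mean absolute deviation is at least $\sqrt{w/5}$. The function $f_j$ vanishes off $A_j$ and is at least $a_j-a_{j-1}\ge ca_j$ on $A_j$. Conditioning on which observations lie in $A_j$ and applying Jensen's inequality, we get
\[
\E[(S_j)_+]=\tfrac12\E|S_j|\ge c\,a_j\sqrt{2^{-j}/N}.
\]
Since $2^{j/q-j/2}a_j=J^{-1/s}$, it follows that $\E[U]\ge cJ^{1/q+1/2}/\sqrt N$.

Let $h=\sum_j2^{j/q}f_j$. Then $h\le\xi\sum_j2^{j/q}\id_{A_j}$, so H\"older's inequality and Lemma \ref{lm-hardy} give $\|h\|_{L^2}\le CJ^{1/q}$. Replacing one observation $\xi_i$ by $\xi_i'$ changes $U$ by at most $(h(\xi_i)+h(\xi_i'))/N$. The Efron--Stein inequality yields ${\rm Var}(U)\le CJ^{2/q}/N$, and Chebyshev's inequality gives $\p(U<\E[U]/2)\le C/J\le1/2$. Hence some sample satisfies both $U\ge\E[U]/2$ and \eqref{eq-U}. We conclude that $\epsilon\ge c\sqrt{J/N}$, which completes the proof.\qed

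\section{Proofs of Section \ref{sec-reg}}
\noindent\textbf{Proof of Corollary \ref{cor-reg}.}
Write $\epsilon=\epsilon_{p,N}(\eta)$. By the Lipschitz property, the right side of \eqref{eq-proj} is at most $\rho(\widehat F_{\bb})+M\epsilon\|\bb\|_*$. So (i) follows from Theorem \ref{th-upper}. For (ii), let $H$ be the translate of $\widehat F_{\bb}$ by $M\epsilon\|\bb\|_*$. Then $\rho(H)\ge\rho(F^*_{\bb})$ by (i), and $W_{p'}(H,\widehat F_{\bb})=M\epsilon\|\bb\|_*$ for every $p'$. Applying \eqref{eq-proj} with type $p'$ completes the proof.\qed

\end{document}
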